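\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand\RR{\mathbb R}
\newcommand\EE{\mathbb E}
\newcommand\HH{\mathbb H}
\newcommand\cA{\mathcal A}
\newcommand\cC{\mathcal C}
\newcommand\cF{\mathcal F}
\newcommand\cK{\mathcal K}
\newcommand\cL{\mathcal L}
\newcommand\cP{\mathcal P}
\newcommand\bB{\mathbf B}
\newcommand\bR{\mathbf R}
\newcommand\bb{\mathbf b}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Mean Field Games with No Price of Anarchy:\\ Nonlinear Pair Forces and Matrix Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carmona, Graves and Tan characterized the scalar linear quadratic extended mean field games whose price of anarchy equals one. We extend this characterization to a class of nonlinear games in any dimension. The data are smooth and independent of time, the control enters through invertible matrices at a quadratic cost, and the drift contains a pair force derived from an even potential. When no component of this force is affine, in any direction, we prove that there is no price of anarchy for all horizons and initial conditions if and only if the terminal cost satisfies an explicit identity and solves the stationary master equation. The state costs need not be convex or monotone, and the noise may be degenerate. For linear drifts and convex quadratic costs, we give a finite algebraic test which reduces to the theorem of Carmona, Graves and Tan in dimension one.
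\end{abstract}

\section{\textbf{Introduction}}

The price of anarchy ($PoA$) compares the worst Nash equilibrium of a game with the social optimum \cite{KP}. Carmona, Graves and Tan \cite{CGT} carried this notion over to the mean field games of Lasry and Lions \cite{LL} and of Huang, Malham\'e and Caines \cite{HMC}. Their main result, \cite[Theorem 2]{CGT}, concerns scalar linear quadratic games with interaction through the states and the controls. It attaches one Riccati equation to the game and one to the central planner. If the initial mean is nonzero and the mean state enters the drift, then $PoA=1$ exactly when the two equations have the same terminal value and this value is a rest point of both. If the mean state does not enter the drift, then $PoA=1$ exactly when the two equations coincide.

The closest nonlinear result is due to Cardaliaguet and Rainer \cite{CR}. Working on the torus, they give a necessary condition for a given equilibrium to be efficient. They also characterize the games which have an efficient equilibrium for every initial time and distribution \cite[Theorem 3.4]{CR}. That characterization requires a separated Hamiltonian, so it excludes interaction in the drift as well as interaction through the controls. Other works construct incentives or modified costs for which a given social optimum is an equilibrium \cite{CDDL,HS}, or compare the two problems in multidimensional linear quadratic models \cite{HY}. We know of no earlier characterization of efficiency, in terms of the data, for games with a nonlinear interaction in the drift.

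The goal of this paper is to give one. Theorem \ref{th:main} shows that the rest point condition of \cite{CGT} is an instance of a nonlinear phenomenon. Under Assumptions \ref{as:standing} and \ref{as:nonlinear} below, efficiency for all initial conditions along a sequence of vanishing horizons forces the terminal cost to solve the stationary master equation. Together with one identity on the terminal cost, this equation implies that, for every horizon, the equilibrium is unique and $PoA=1$. Theorem \ref{th:LQ} treats linear quadratic games in dimension $d$ and contains \cite[Theorem 2]{CGT} as the case $d=1$.

We work directly with a continuum of players. Let $\cF_0$ be an atomless $\sigma$-field, $W$ an independent $d$-dimensional Brownian motion, and $(\cF_t)$ the completed filtration they generate. We write $\HH$ for the space of square integrable $\RR^d$-valued random variables, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $\HH_0$ for its $\cF_0$-measurable elements. A bar over a random variable or a measure denotes its mean, and a tilde denotes an independent copy. A control is a square integrable, progressively measurable, $\RR^d$-valued process. When the population starts from $\xi\in\HH_0$ and uses the control $\alpha$, its state solves:
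\begin{equation}\label{eq:X}
dX_t=\big[b(X_t,\mu_t)+b_2\alpha_t+\bar b_2\bar\alpha_t\big]dt+\sigma dW_t,\qquad X_0=\xi,\qquad \mu_t=\cL(X_t),
\end{equation}
with:
\begin{equation*}
b(x,\mu)=b_0(x)+\bar b_1\bar\mu+\int\nabla\Phi(x-y)\,\mu(dy).
\end{equation*}
Here $\bar b_1$, $b_2$, $\bar b_2$ and $\sigma$ are constant $d\times d$ matrices, and $\sigma$ may vanish. The drift of \cite{CGT} corresponds to $d=1$, $b_0(x)=b_1x$ and $\Phi=0$.

\subsubsection*{\textbf{Cost Functionals}}
The running and terminal state costs are functions $f$ and $g$ on $\RR^d\times\cP_2(\RR^d)$. The cost of the control is that of \cite{CGT}, with $d\times d$ matrices $r,\bar r,\bar s$:
\begin{equation*}
\ell(a,\bar\nu)=\tfrac12\,a\cdot ra+\tfrac12\,(a-\bar s\bar\nu)\cdot\bar r(a-\bar s\bar\nu).
\end{equation*}
A single player who uses $\alpha'$ while the population uses $\alpha$ has a state $X'$ with $X'_0=\xi$ and
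\[
dX'_t=[b(X'_t,\mu_t)+b_2\alpha'_t+\bar b_2\bar\alpha_t]dt+\sigma dW_t.
\]
This player pays:
\begin{equation*}
J(\alpha';\alpha)=\EE\Big[\int_0^T\big(f(X'_t,\mu_t)+\ell(\alpha'_t,\bar\alpha_t)\big)dt+g(X'_T,\mu_T)\Big].
\end{equation*}

\subsubsection*{\textbf{Social Cost}}
Set $F(X)=\EE f(X,\cL(X))$ and $G(X)=\EE g(X,\cL(X))$ for $X\in\HH$. The social cost of $\alpha$ is:
\begin{equation*}
SC(\alpha)=J(\alpha;\alpha)=\int_0^T\big(F(X_t)+\EE\,\ell(\alpha_t,\bar\alpha_t)\big)dt+G(X_T).
\end{equation*}
The next three subsections define the two problems and the price of anarchy. Section \ref{se:main} contains the results and examples showing the role of the hypotheses, and section \ref{se:conclusion} concludes. The main new tool, a Liouville theorem on $\HH_0$, is proved in Appendix \ref{app}.

\subsection{\textbf{The Mean Field Game}}
A control $\alpha$ is an \emph{equilibrium} if $J(\alpha;\alpha)\le J(\alpha';\alpha)$ for every control $\alpha'$. We denote the set of equilibria by $\mathcal N$. Controls are in open loop form. In \cite{CGT} both problems are stated for feedback functions but are solved by the stochastic maximum principle, so the solutions found there are solutions in the present sense.

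\subsection{\textbf{The Central Planner}}
The planner solves the control problem of McKean-Vlasov type $SC^{MKV}(T,\xi)=\inf_\alpha SC(\alpha)$. A minimizer is called \emph{optimal}, and an optimal equilibrium is called \emph{efficient}.

\subsection{\textbf{Price of Anarchy}}
Following \cite{CGT}, $PoA=\sup_{\alpha\in\mathcal N}SC(\alpha)/SC^{MKV}$. We write $PoA=1$ when $\mathcal N$ is nonempty and all its elements are efficient, a statement which makes sense whatever the sign of the costs. We shall compare two properties:
\begin{itemize}
\item[(W)] There are horizons $T_n\downarrow0$ such that, for every $n$ and every $\xi\in\HH_0$, at least one equilibrium is efficient.
\item[(S)] For every $T>0$ and every $\xi\in\HH_0$, there is exactly one equilibrium, and $PoA=1$.
\end{itemize}
Clearly (S) implies (W). Property (W) is a weakening of the global efficiency of \cite{CR}.

\section{\textbf{Price of Anarchy for Nonlinear Extended Mean Field Games}}\label{se:main}

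We say that $h(x,\mu)$ is of class $\cC^1$ if $\partial_xh(x,\mu)$ and the Lions derivative $\partial_\mu h(x,\mu)(v)$ exist, are jointly continuous, and are bounded by $C(1+|x|+|v|+W_2(\mu,\delta_0))$. It is of class $\cC^2$ if, in addition, $\partial^2_xh$ and $\partial_v\partial_\mu h$ exist and are jointly continuous and bounded. Define:
\begin{equation*}
R=r+\bar r,\qquad R^{MFG}=r+\bar r(I-\bar s),\qquad R^{MKV}=r+(I-\bar s)^\top\bar r(I-\bar s).
\end{equation*}
The following assumption is in force throughout the paper.

\begin{assumption}\label{as:standing}
\begin{enumerate}
\item $\Phi$ is even, and $Db_0$ and $D^2\Phi$ are bounded and Lipschitz.
\item $r$ and $\bar r$ are symmetric, $R$ and $R^{MKV}$ are positive definite, and $R^{MFG}$, $b_2$ and $b_2+\bar b_2$ are invertible.
\item $f$ is of class $\cC^1$, $g$ and each $\partial_{x_i}g$ are of class $\cC^2$, and $\partial_\mu\partial_xg$ is bounded.
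\end{enumerate}
\end{assumption}

The model of \cite{CGT} satisfies this assumption. Differentiating $g(x+\epsilon e_i,\mu)-g(x,\mu)=\int_0^\epsilon\partial_{x_i}g(x+\tau e_i,\mu)d\tau$ in $\mu$ shows that $\partial_x$ commutes with $\partial_\mu$ and $\partial_v\partial_\mu$ on $g$. The functions $F$ and $G$ are continuously differentiable on $\HH$, and their gradients have linear growth. For instance, with $\mu=\cL(X)$:
\begin{equation}\label{eq:DG}
DG(X)=\partial_xg(X,\mu)+\int\partial_\mu g(y,\mu)(X)\,\mu(dy).
\end{equation}

We use the chain rule of \cite[Proposition 5.102]{CD}. Let $h$ be of class $\cC^2$, and let $X$, $X'$ be It\^o processes with volatility $\sigma$, square integrable initial values, and square integrable drifts $\theta$, $\theta'$. Then, with $\mu_t=\cL(X_t)$ and all derivatives evaluated at $(X'_t,\mu_t)$:
\begin{equation}\label{eq:ito}
\begin{split}
dh(X'_t,\mu_t)={}&\big[\theta'_t\cdot\partial_xh+\tfrac12\tr(\sigma\sigma^\top\partial_x^2h)\big]dt+\partial_xh\cdot\sigma dW_t\\
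&+\tilde\EE\big[\tilde\theta_t\cdot\partial_\mu h(\tilde X_t)+\tfrac12\tr(\sigma\sigma^\top\partial_v\partial_\mu h(\tilde X_t))\big]dt.
\end{split}
\end{equation}

\subsection{\textbf{Optimality Conditions for the Game}}
To a control $\alpha$ with state $X$ we associate the solution of the linear backward equation:
\begin{equation}\label{eq:Y}
dY_t=-\big[\partial_xb(X_t,\mu_t)^\top Y_t+\partial_xf(X_t,\mu_t)\big]dt+Z_tdW_t,\qquad Y_T=\partial_xg(X_T,\mu_T).
\end{equation}
The gradient of $J(\cdot\,;\alpha)$ at $\alpha$ is $\partial_a\ell(\alpha_t,\bar\alpha_t)+b_2^\top Y_t$; the computation is recalled for the planner below. Hence every equilibrium satisfies, for almost every $t$:
\begin{equation}\label{eq:focY}
R(\alpha_t-\bar\alpha_t)+R^{MFG}\bar\alpha_t+b_2^\top Y_t=0.
\end{equation}
This relation determines each of $\alpha_t$ and $Y_t$ from the other. Taking $Y=\partial_xg$ in it yields a Lipschitz feedback function $\phi$ with mean $\bar\phi(\mu)=\int\phi(x,\mu)\mu(dx)$:
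\begin{equation*}
\bar\phi(\mu)=-(R^{MFG})^{-1}b_2^\top\int\partial_xg(x,\mu)\mu(dx),\qquad
\phi(x,\mu)=R^{-1}\big(\bar r\bar s\,\bar\phi(\mu)-b_2^\top\partial_xg(x,\mu)\big).
\end{equation*}
By construction:
\begin{equation}\label{eq:envelope}
\partial_a\ell(\phi,\bar\phi)+b_2^\top\partial_xg=0.
\end{equation}
Let $\beta=b+b_2\phi+\bar b_2\bar\phi$ be the corresponding drift, and define:
\begin{equation*}
\begin{split}
\cA h(x,\mu)={}&\beta(x,\mu)\cdot\partial_xh+\tfrac12\tr(\sigma\sigma^\top\partial^2_xh)\\
&+\int\big[\beta(v,\mu)\cdot\partial_\mu h(x,\mu)(v)+\tfrac12\tr(\sigma\sigma^\top\partial_v\partial_\mu h(x,\mu)(v))\big]\mu(dv),\\
\rho(x,\mu)={}&f(x,\mu)+\ell\big(\phi(x,\mu),\bar\phi(\mu)\big)+\cA g(x,\mu).
\end{split}
\end{equation*}
The continuous function $\rho$ is explicit in the data. To say that it is constant is to say that $g$ solves the \emph{stationary}, or ergodic, \emph{master equation} of the game (see \cite{CP} for this equation). By (\ref{eq:envelope}):
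\begin{equation}\label{eq:drho}
\partial_x\rho=\partial_xf+\partial_xb^\top\partial_xg+\cA\,\partial_xg.
\end{equation}

\subsection{\textbf{Optimality Conditions for the Planner}}
Define operators on $\HH$ by:
\begin{equation*}
\bb(X)=b(X,\cL(X)),\qquad \bB\alpha=b_2\alpha+\bar b_2\bar\alpha,\qquad \bR\alpha=R(\alpha-\bar\alpha)+R^{MKV}\bar\alpha.
\end{equation*}
Then $\EE\,\ell(\alpha,\bar\alpha)=\frac12\langle\alpha,\bR\alpha\rangle$. The map $\bb$ is Lipschitz and G\^ateaux differentiable. Since $\Phi$ is even, the adjoint of its derivative is:
\begin{equation}\label{eq:Db}
D\bb(X)^*P=Db_0(X)^\top P+\bar b_1^\top\bar P+\tilde\EE\big[D^2\Phi(X-\tilde X)(P-\tilde P)\big].
\end{equation}
The adjoint process of the planner solves:
\begin{equation}\label{eq:P}
dP_t=-\big[D\bb(X_t)^*P_t+DF(X_t)\big]dt+Z'_tdW_t,\qquad P_T=DG(X_T).
\end{equation}

Perturb $(\xi,\alpha)$ in a direction $(\eta,\gamma)$. By Gronwall's lemma and dominated convergence, the derivative $U$ of the state solves $\dot U_t=D\bb(X_t)U_t+\bB\gamma_t$ with $U_0=\eta$. The derivative of the social cost is therefore $\langle DG(X_T),U_T\rangle+\int_0^T(\langle DF(X_t),U_t\rangle+\langle\bR\alpha_t,\gamma_t\rangle)dt$. By It\^o's formula for $P_t\cdot U_t$, it equals:
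\begin{equation}\label{eq:variation}
\langle P_0,\eta\rangle+\int_0^T\langle\bR\alpha_t+\bB^*P_t,\gamma_t\rangle\,dt.
\end{equation}
As in \cite{ABC}, every optimal control thus satisfies, for almost every $t$:
\begin{equation}\label{eq:focP}
\bR\alpha_t+\bB^*P_t=0.
\end{equation}
Now set:
\begin{equation*}
L=(b_2^\top)^{-1}R^{MFG}(R^{MKV})^{-1}(b_2+\bar b_2)^\top,\qquad \Theta=L-I,\qquad \Lambda P=P+\Theta\bar P.
\end{equation*}
The matrix $L$ and the operator $\Lambda$ are invertible. When $d=1$, $L$ is the reciprocal of the parameter $\lambda$ of \cite{CGT}. Separating means from fluctuations, we see that (\ref{eq:focP}) holds if and only if (\ref{eq:focY}) holds with $\Lambda P_t$ in place of $Y_t$.

\subsection{\textbf{Theoretical Results}}
The two adjoint equations differ through the bounded linear operator:
\begin{equation*}
\cK_XP=\Lambda D\bb(X)^*P-\partial_xb(X,\cL(X))^\top\Lambda P.
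\end{equation*}
The last term of (\ref{eq:Db}) has mean zero by antisymmetry. A direct expansion then gives $\cK_XP=\kappa(X)$, where $\kappa$ is the continuous function:
\begin{equation}\label{eq:kappa}
\kappa(y)=L\bar b_1^\top\bar P+\Theta\,\EE\big[Db_0(X)^\top P\big]-Db_0(y)^\top\Theta\bar P-\EE\big[D^2\Phi(y-X)\Lambda P\big].
\end{equation}
Our first proposition is the comparison of adjoint equations which underlies \cite[Proposition 1]{CGT} and \cite[Proposition 3.1]{CR}.

\begin{proposition}\label{pr:compare}
If $\alpha$ is an efficient equilibrium, then $Y=\Lambda P$ and:
\begin{equation}\label{eq:compare}
\partial_xg(X_T,\mu_T)=\Lambda DG(X_T),\qquad
\cK_{X_t}P_t=\partial_xf(X_t,\mu_t)-\Lambda DF(X_t),\quad t\in[0,T].
\end{equation}
Conversely, if $b$ is affine in $x$ and $f,g$ are convex in $x$, an optimal control satisfying (\ref{eq:compare}) is an equilibrium.
\end{proposition}

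\begin{proof}
By (\ref{eq:focY}) and (\ref{eq:focP}), $Y_t=\Lambda P_t$ for almost every $t$, hence for all $t$ by continuity. Equating the terminal values and the drifts of these two semimartingales gives (\ref{eq:compare}), at first for almost every $t$. Both sides of the second identity are continuous from $[0,T]$ to $\HH$, so it holds for all $t$.

Conversely, (\ref{eq:compare}) says that $\Lambda P$ solves (\ref{eq:Y}). Then (\ref{eq:focP}) gives (\ref{eq:focY}), which suffices because $J(\cdot\,;\alpha)$ is convex.
\end{proof}

The conditions which will characterize efficiency are the following:
\begin{align}
&\int\partial_\mu g(y,\mu)(x)\,\mu(dy)=(L^{-1}-I)\int\partial_xg(y,\mu)\,\mu(dy)\quad\text{for all }(x,\mu),\tag{C1}\label{C1}\\
&\rho\ \text{ is constant on }\RR^d\times\cP_2(\RR^d).\tag{C2}\label{C2}
\end{align}
By (\ref{eq:DG}) and the density of measures with full support, (\ref{C1}) is equivalent to the identity $\partial_xg(X,\cL(X))=\Lambda DG(X)$ for all $X\in\HH_0$, or for all $X\in\HH$.

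\begin{proposition}\label{pr:sufficient}
Assume (\ref{C1}) and (\ref{C2}). Then (S) holds. The equilibrium is $\alpha_t=\phi(X_t,\mu_t)$, and every control satisfies:
\begin{equation}\label{eq:gap}
SC(\alpha)=G(\xi)+\rho T+\frac12\int_0^T\langle\delta_t,\bR\delta_t\rangle dt,\qquad\delta_t:=\alpha_t-\phi(X_t,\mu_t).
\end{equation}
\end{proposition}

\begin{proof}
We verify optimality with the master equation, in the manner of \cite{CDLL}. Let $\alpha,\alpha'$ be two controls, and set $\delta'_t=\alpha'_t-\phi(X'_t,\mu_t)$. The drift of $X$ is $\beta(X_t,\mu_t)+\bB\delta_t$, and that of $X'$ is $\beta(X'_t,\mu_t)+b_2\delta'_t+\bar b_2\bar\delta_t$. Apply (\ref{eq:ito}) to $g$ and expand the quadratic form $\ell$ around $(\phi,\bar\phi)$. The terms linear in $\delta'$ cancel by (\ref{eq:envelope}), and (\ref{C2}) gives:
\begin{equation}\label{eq:J}
J(\alpha';\alpha)=G(\xi)+\rho T+\EE\int_0^T\big[\ell(\delta'_t,\bar\delta_t)+\psi_t(X'_t)\big]dt,
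\end{equation}
where:
\begin{equation*}
\psi_t(x)=\big[\partial_{\bar\nu}\ell(\phi(x,\mu_t),\bar\phi(\mu_t))+\bar b_2^\top\partial_xg(x,\mu_t)\big]\cdot\bar\delta_t+\EE\big[\partial_\mu g(x,\mu_t)(X_t)\cdot\bB\delta_t\big].
\end{equation*}
The function $\psi_t$ is Lipschitz with constant $C\|\delta_t\|$.

Add to $\EE\psi_t(X_t)$ the inner product of (\ref{eq:envelope}) with $\delta_t$, which is zero, and use (\ref{eq:DG}). We obtain:
\begin{equation*}
\EE\psi_t(X_t)=\big\langle\bR\phi(X_t,\mu_t)+\bB^*DG(X_t),\delta_t\big\rangle.
\end{equation*}
By (\ref{C1}), $\phi(X_t,\mu_t)$ satisfies (\ref{eq:focY}) with $Y_t=\Lambda DG(X_t)$. It therefore satisfies (\ref{eq:focP}) with $P_t=DG(X_t)$, and $\EE\psi_t(X_t)=0$. Taking $\alpha'=\alpha$ in (\ref{eq:J}) proves (\ref{eq:gap}).

Since $\beta$ is Lipschitz, exactly one control has $\delta=0$. It is optimal by (\ref{eq:gap}). For this control $\psi=0$ and $\ell(\delta'_t,0)\ge0$, so it is an equilibrium by (\ref{eq:J}).

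It remains to show that any equilibrium $\alpha$ has $\delta=0$. Set $\epsilon_t=R^{-1}\bar r\bar s\bar\delta_t$ and:
\begin{equation*}
\gamma_t=\delta_t-\epsilon_t=(\delta_t-\bar\delta_t)+R^{-1}R^{MFG}\bar\delta_t,
\end{equation*}
so that $\|\delta_t\|\le C\|\gamma_t\|$. Up to a term which does not depend on $\delta'_t$, we have $\ell(\delta'_t,\bar\delta_t)=\frac12(\delta'_t-\epsilon_t)\cdot R(\delta'_t-\epsilon_t)$.

Fix $t_0<T$. Let $\alpha'_t=\alpha_t$ before $t_0$ and $\alpha'_t=\phi(X'_t,\mu_t)+\epsilon_t$ afterwards. Gronwall's lemma gives $\|X_t-X'_t\|\le C\int_{t_0}^t\|\gamma_u\|du$ for $t\ge t_0$. The inequality $J(\alpha;\alpha)\le J(\alpha';\alpha)$ and (\ref{eq:J}) now yield:
\begin{equation*}
\int_{t_0}^T\|\gamma_t\|^2dt\le C\int_{t_0}^T\|\delta_t\|\,\|X_t-X'_t\|dt\le C\Big(\int_{t_0}^T\|\gamma_t\|dt\Big)^2,
\end{equation*}
with $C$ independent of $t_0$. Let $t_1$ be the smallest time such that $\gamma=0$ almost everywhere on $[t_1,T]$. If $t_1>0$, the Cauchy-Schwarz inequality gives $1\le C(t_1-t_0)$ for all $t_0<t_1$, which is impossible. Hence $\gamma=0$ and $\delta=0$.
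\end{proof}

We turn to necessity. We call $w\in\HH_0$ a \emph{supergradient} of $V:\HH_0\to\RR$ at $\xi$ if, for all $\eta\in\HH_0$:
\[
\limsup_{\epsilon\downarrow0}\epsilon^{-1}\big(V(\xi+\epsilon\eta)-V(\xi)\big)\le\langle w,\eta\rangle .
\]
This notion lets us avoid any differentiability of the planner's value. We shall also need the bound:
\begin{equation}\label{eq:lip}
|V(\xi)-V(\xi')|\le C(1+\|\xi\|+\|\xi'\|)\|\xi-\xi'\|.
\end{equation}
Letting the horizon vanish to obtain a condition on $g$, as in the next lemma, is an idea from the proof of \cite[Theorem 3.4]{CR}.

\begin{lemma}\label{le:short}
Assume (W). For $\xi\in\HH_0$ with law $\mu$, let $\alpha^n$ be an efficient equilibrium on $[0,T_n]$, with processes $X^n$, $Y^n$, $P^n$. Then:
\begin{equation}\label{eq:short}
\lim_{n\to\infty}\ \sup_{t\le T_n}\big(\|X^n_t-\xi\|+\|P^n_t-DG(\xi)\|\big)=0.
\end{equation}
Moreover, (\ref{C1}) holds and:
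\begin{equation}\label{eq:running}
\cK_\xi DG(\xi)=\partial_xf(\xi,\mu)-\Lambda DF(\xi).
\end{equation}
Finally, for $n$ larger than a threshold independent of $\xi$, the function $V_n=SC^{MKV}(T_n,\cdot)-G$ satisfies (\ref{eq:lip}), and $w=P_0^n-DG(\xi)$ is a supergradient of $V_n$ at $\xi$ with $\cK_\xi w=0$.
\end{lemma}

\begin{proof}
Let $T_n\le1$, and let $x_n$ and $p_n$ be the suprema of $\|X^n_t\|$ and $\|P^n_t\|$ over $[0,T_n]$. Equation (\ref{eq:P}) and Gronwall's lemma give $p_n\le C(1+x_n)$. Equations (\ref{eq:X}) and (\ref{eq:focP}) give:
\[
\|X^n_t-\xi\|\le CT_n(1+x_n+p_n)+C\sqrt{T_n}.
\]
The constants do not depend on $\xi$ or $n$. For large $n$ we deduce $x_n+p_n\le C(1+\|\xi\|)$, and so $X^n_t\to\xi$ uniformly in $t$. Since $DG(\xi)$ is $\cF_0$-measurable, (\ref{eq:P}) also gives:
\begin{equation*}
\|P^n_t-DG(\xi)\|\le\|DG(X^n_{T_n})-DG(\xi)\|+CT_n(1+\|\xi\|).
\end{equation*}
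This proves (\ref{eq:short}).

Passing to the limit in the first identity of (\ref{eq:compare}) gives (\ref{C1}). The second identity at $t=0$ reads $\cK_\xi P_0^n=\partial_xf(\xi,\mu)-\Lambda DF(\xi)$, and its right side does not depend on $n$. Letting $n\to\infty$ gives (\ref{eq:running}). Subtracting the two equalities gives $\cK_\xi w=0$ for every $n$.

Now use the same control $\alpha^n$ from another initial condition $\xi'$. Its cost is an upper bound for $SC^{MKV}(T_n,\xi')$, with equality at $\xi'=\xi$. By (\ref{eq:variation}), $w$ is a supergradient of $V_n$. The two states stay within $C\|\xi-\xi'\|$ of each other, and $DF$, $DG$ have linear growth. This bounds $V_n(\xi')-V_n(\xi)$ by the right side of (\ref{eq:lip}), and we conclude by exchanging $\xi$ and $\xi'$.
\end{proof}

We say that a vector field $K:\RR^d\to\RR^d$ is \emph{nonlinear in every direction} if there is no $p\ne0$ for which $p\cdot K$ is affine.

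\begin{assumption}\label{as:nonlinear}
One of the following holds:
\begin{enumerate}
\item $\nabla\Phi$ is nonlinear in every direction;
\item $\Phi=0$, the matrix $L-I$ is invertible, and $b_0=\nabla\Psi$ is nonlinear in every direction.
\end{enumerate}
\end{assumption}

The first case places no further restriction on $b_0$, $\bar b_1$ or $L$. When $d=1$, it covers every pair force which is not affine, while an affine force can be absorbed into $b_0$ and $\bar b_1$. The following result is proved in Appendix \ref{app}.

\begin{proposition}\label{pr:liouville}
Let Assumption \ref{as:nonlinear} hold. Suppose that $V:\HH_0\to\RR$ satisfies (\ref{eq:lip}) and has, at each $\xi$, a supergradient $w_\xi$ with $\cK_\xi w_\xi=0$. Then $V$ is constant.
\end{proposition}

\begin{theorem}\label{th:main}
Under Assumptions \ref{as:standing} and \ref{as:nonlinear}, the following are equivalent:
\begin{itemize}
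\item property (W): along some sequence of horizons tending to zero, every initial condition has an efficient equilibrium;
\item property (S): for every horizon and initial condition, the equilibrium exists, is unique, and $PoA=1$;
\item conditions (\ref{C1}) and (\ref{C2}).
\end{itemize}
When they hold, the equilibrium is given by the feedback function $\phi$, and its cost is $G(\xi)+\rho T$.
\end{theorem}

\begin{proof}
In view of Proposition \ref{pr:sufficient} and Lemma \ref{le:short}, we only have to show that (W) implies (\ref{C2}). By Lemma \ref{le:short} and Proposition \ref{pr:liouville}, $V_n$ is a constant $c_n$ for large $n$. The only supergradient of a constant is zero. Hence, for $\xi$ with law $\mu$:
\begin{equation}\label{eq:Y0}
P_0^n=DG(\xi),\qquad\text{and thus,}\qquad Y^n_0=\Lambda DG(\xi)=\partial_xg(\xi,\mu).
\end{equation}

By (\ref{eq:short}) and (\ref{C1}), $Y^n_t=\Lambda P^n_t\to\partial_xg(\xi,\mu)$ in $\HH$, uniformly in $t\le T_n$. By (\ref{eq:focY}), $\alpha^n_t\to\phi(\xi,\mu)$, so the drift of $X^n$ converges to $\beta(\xi,\mu)$ in the same sense. For $h$ of class $\cC^2$, formula (\ref{eq:ito}) then gives:
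\begin{equation}\label{eq:generator}
\frac1{T_n}\EE\big[h(X^n_{T_n},\mu^n_{T_n})-h(\xi,\mu)\,\big|\,\cF_0\big]\longrightarrow\cA h(\xi,\mu)\quad\text{in }L^1.
\end{equation}
Taking $h=g$, we find:
\begin{equation*}
\frac{c_n}{T_n}=\frac{SC(\alpha^n)-G(\xi)}{T_n}\longrightarrow\int\rho(x,\mu)\mu(dx).
\end{equation*}
The left side does not depend on $\xi$, so the integral is a constant $c$ independent of $\mu$.

Next, (\ref{eq:Y}) and (\ref{eq:Y0}) give:
\begin{equation*}
0=\EE\Big[\partial_xg(X^n_{T_n},\mu^n_{T_n})-\partial_xg(\xi,\mu)+\int_0^{T_n}\big(\partial_xb(X^n_t,\mu^n_t)^\top Y^n_t+\partial_xf(X^n_t,\mu^n_t)\big)dt\,\Big|\,\cF_0\Big].
\end{equation*}
Divide by $T_n$ and apply (\ref{eq:generator}) to each $\partial_{x_i}g$. By (\ref{eq:drho}), the limit is $\partial_x\rho(\xi,\mu)=0$ almost surely. If $\mu$ has full support, $\rho(\cdot,\mu)$ is therefore constant, and its value must be $c$. Such measures are dense and $\rho$ is continuous, so $\rho\equiv c$.
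\end{proof}

\begin{corollary}\label{co:transfers}
Under Assumption \ref{as:nonlinear}, suppose that $G\equiv0$. Then (W) holds if and only if $g\equiv0$ and $f$ is constant.
\end{corollary}

\begin{proof}
Condition (\ref{C1}) says that $\partial_xg=0$, which means $g\equiv0$ because $G\equiv0$. Then $\phi=0$ and $\rho=f$.
\end{proof}

\begin{remark}
A change of $f$ and $g$ which preserves $F$ and $G$ is a transfer between the players with a balanced budget. For separated Hamiltonians on the torus, such a transfer restores efficiency for any smooth $F$ and $G$ \cite[Theorem 3.4]{CR}. Under Assumption \ref{as:nonlinear}, if $G\equiv0$ and $F$ is not constant, Corollary \ref{co:transfers} shows that no time-independent transfer compatible with Assumption \ref{as:standing} can achieve (W).
\end{remark}

\subsection{\textbf{Linear Drifts}}
In this subsection $b(x,\mu)=b_1x+\bar b_1\bar\mu$, so Assumption \ref{as:nonlinear} fails. Set:
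\begin{equation*}
A=b_1+\bar b_1,\qquad N=A^\top-L^{-1}b_1^\top L.
\end{equation*}
Then (\ref{eq:kappa}) becomes $\cK_XP=LN\bar P$, and $N=\bar b_1$ when $d=1$. If $F$ and $G$ are convex, the social cost is continuous and uniformly convex in $\alpha$. The planner then has a unique optimal control, characterized by (\ref{eq:focP}). The case $\bar b_1=0$ of \cite[Theorem 2]{CGT} has the following counterpart for convex costs.

\begin{corollary}\label{co:N0}
Assume that $N=0$, that $F,G$ are convex, and that $f,g$ are convex in $x$. Then (W) and (S) are both equivalent to the identities $\partial_xg(X,\cL(X))=\Lambda DG(X)$ and $\partial_xf(X,\cL(X))=\Lambda DF(X)$ on $\HH$.
\end{corollary}

\begin{proof}
Necessity is contained in Lemma \ref{le:short}. If the identities hold, then $Y=\Lambda P$ for every control, so (\ref{eq:focY}) and (\ref{eq:focP}) are equivalent. By convexity they characterize the equilibria and the unique optimal control, respectively.
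\end{proof}

We now allow any $N$ and take quadratic costs:
\begin{equation}\label{eq:quadratic}
f=\tfrac12\,x\cdot qx+\tfrac12(x-s\bar\mu)\cdot\bar q(x-s\bar\mu),\qquad
g=\tfrac12\,x\cdot q_Tx+\tfrac12(x-s_T\bar\mu)\cdot\bar q_T(x-s_T\bar\mu).
\end{equation}
The matrices $q,\bar q,q_T,\bar q_T$ are symmetric and positive semidefinite, and $s,s_T$ are arbitrary. Keeping the notation of \cite{CGT}, let $B=(b_2+\bar b_2)(R^{MKV})^{-1}(b_2+\bar b_2)^\top$ and:
\begin{align*}
C^u&=L^{-1}\big(q+\bar q(I-s)\big),& C^w&=q+(I-s)^\top\bar q(I-s),\\
D^u&=L^{-1}\big(q_T+\bar q_T(I-s_T)\big),& D^w&=q_T+(I-s_T)^\top\bar q_T(I-s_T).
\end{align*}
We also need:
\begin{gather*}
M=A-BD^w,\qquad S=C^w+A^\top D^w+D^wA-D^wBD^w,\\
Q=ND^w+C^w-C^u,\qquad H=\begin{pmatrix}M&-B\\-S&-M^\top\end{pmatrix}.
\end{gather*}
Thus $S$ is the residual of the planner's Riccati equation at its terminal value.

\begin{theorem}\label{th:LQ}
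Consider the linear drift and the costs (\ref{eq:quadratic}), under Assumption \ref{as:standing}.
\begin{enumerate}
\item Fix $T$ and $\xi$. The upper left block $\Xi_T$ of $e^{-TH}$ is invertible. With $z=\Xi_T^{-1}\bar\xi$, an efficient equilibrium exists if and only if:
\begin{equation}\label{eq:test}
(D^u-D^w)z=0\qquad\text{and}\qquad\begin{pmatrix}Q&N\end{pmatrix}H^j\binom z0=0,\quad 0\le j<2d.
\end{equation}
\item The following are equivalent:
\begin{itemize}
\item for one horizon, and for $d$ initial conditions with linearly independent means, an efficient equilibrium exists;
\item property (S);
\item $D^u=D^w$, $Q=0$, and $N(M^\top)^jS=0$ for $0\le j<d$.
\end{itemize}
\end{enumerate}
\end{theorem}

\begin{proof}
The terms in $X-\bar X$ cancel in the following differences:
\begin{equation*}
\Lambda DF(X)-\partial_xf=L(C^w-C^u)\bar X,\qquad\Lambda DG(X)-\partial_xg=L(D^w-D^u)\bar X.
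\end{equation*}
Along the optimal control, the means solve $\dot{\bar X}=A\bar X-B\bar P$ and $\dot{\bar P}=-C^w\bar X-A^\top\bar P$, with $\bar P_T=D^w\bar X_T$. Hence $y_t=(\bar X_t,\bar P_t-D^w\bar X_t)$ solves $\dot y=Hy$ with $y_T=(\bar X_T,0)$. In particular $\bar\xi=\Xi_T\bar X_T$. Since $\bar\xi$ is arbitrary, $\Xi_T$ is invertible and $z=\bar X_T$.

The conditions (\ref{eq:compare}) now read $(D^u-D^w)z=0$ and $(Q\ \ N)e^{(t-T)H}y_T=0$ on $[0,T]$. As in Kalman's observability test, analyticity and the Cayley-Hamilton theorem show that they are equivalent to (\ref{eq:test}). Part 1 follows from Proposition \ref{pr:compare}.

For part 2, the first statement implies that (\ref{eq:test}) holds on a basis, hence for all $z$ and all $j\ge0$. We claim that this is equivalent to the third statement. The case $j=0$ says that $Q=0$. Write $H^j\binom I0=\binom{x_j}{p_j}$. Then $x_0=I$, $p_0=0$ and $p_{j+1}=-Sx_j-M^\top p_j$, so that:
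\begin{equation*}
Np_{j+1}=-N(-M^\top)^jS-\sum_{i=0}^{j-1}N(-M^\top)^iS\,x_{j-i}.
\end{equation*}
By induction, all the $Np_j$ vanish if and only if all the $N(M^\top)^jS$ vanish. The Cayley-Hamilton theorem reduces the latter to $j<d$, which proves the claim.

Assume the third statement. By part 1, an efficient equilibrium exists for every $T$ and $\xi$. Let $\alpha$ be any equilibrium, and put $P'=\Lambda^{-1}Y$ and $y_t=(\bar X_t,\bar P'_t-D^w\bar X_t)$. The pair $(\alpha,P')$ satisfies (\ref{eq:focP}). Since $D^u=D^w$, the process $P'$ solves (\ref{eq:P}) with the additional drift $(Q\ \ N)y_t$. Taking means:
\begin{equation*}
\dot y=Hy+\binom 0I\begin{pmatrix}Q&N\end{pmatrix}y,\qquad y_T=(\bar X_T,0).
\end{equation*}
By (\ref{eq:test}), the function $e^{(t-T)H}y_T$ is annihilated by $(Q\ \ N)$. It therefore solves this equation and equals $y_t$. The additional drift vanishes, so $P'=P$ and $\alpha$ is the optimal control. This proves (S), which implies the first statement.
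\end{proof}

\begin{remark}
Let $d=1$ and $\bar\xi\ne0$. Part 2 says that $PoA=1$ if and only if $D^u=D^w=:D$, $Q=0$ and $\bar b_1S=0$. If $\bar b_1=0$, this means $D^u=D^w$ and $C^u=C^w$. If $\bar b_1\neq0$, it means that $D^u=D^w$ and that both
\begin{equation*}
S=C^w+2(b_1+\bar b_1)D-BD^2\qquad\text{and}\qquad S-Q=C^u+(2b_1+\bar b_1)D-BD^2
\end{equation*}
vanish. This is \cite[Theorem 2]{CGT}, with no restriction on the signs of $b_1$, $\bar b_1$, $C^u$ or $D^u$.
\end{remark}

\subsection{\textbf{Examples}}
In the first four examples, $b_2=r=I$ and $\bar b_2=\bar r=0$, so that $L=I$.

\paragraph{Efficient nonlinear games.} Take the Kuramoto drift $b(x,\mu)=-\int\sin(x-y)\mu(dy)$ in dimension one, and a smooth periodic terminal cost $g=g_0(x)$. Condition (\ref{C1}) holds. By Theorem \ref{th:main}, (S) holds if and only if, for some constant $c$:
\begin{equation*}
f(x,\mu)=c+\tfrac12g_0'(x)^2-\tfrac{\sigma^2}2g_0''(x)+g_0'(x)\int\sin(x-y)\mu(dy).
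\end{equation*}

\paragraph{One horizon is not enough in Theorem \ref{th:main}.} Keep this drift, and take $\sigma=1$, $f=1$ and $g=h(\mathrm{Var}(\mu))$. Here $h\ge0$ is smooth, $h(0)>0$, and $h=0$ on $[1/16,\infty)$. The only equilibrium is $\alpha=0$. Since $|b|\le1$, the standard deviation of $X_T$ is at least $\sqrt T-T$. For $T=1/4$ the terminal cost vanishes, so $PoA=1$ for every $\xi$. Yet (\ref{C1}) fails.

\paragraph{The condition on $\Phi$ cannot be weakened.} Suppose that $p\cdot\nabla\Phi$ is affine for some $p\ne0$. Being odd, it equals $c\cdot x$ for some vector $c$. Choose $\bar b_1$ with $\bar b_1^\top p=c$ and let $b_0(x)=-\bar b_1x$, so that $p\cdot b\equiv0$. Take $f=(p\cdot x)^2$ and $g=0$. Then $J(\alpha';\alpha)$ does not depend on $\alpha$ and is uniformly convex in $\alpha'$, so (S) holds. However, $\rho=f$ is not constant.

\paragraph{All $d$ powers are needed in Theorem \ref{th:LQ}.} Take $g=0$, $\bar q=0$, $q=e_1e_1^\top$ and $\bar b_1=e_de_d^\top$. Then $D^u=D^w=Q=0$, $S=q$, $M=A$ and $N=\bar b_1$. If $A^\top e_i=e_{i+1}$ for $i<d$, then $N(M^\top)^jS$ vanishes for $j<d-1$ but not for $j=d-1$. If instead $A=0$ and $d\ge2$, then (S) holds although $N\ne0$ and $S\ne0$. The alternative found in \cite{CGT} is thus special to dimension one.

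\paragraph{Adding a nonlinear force to the scalar model.} Take any game of \cite{CGT}, so that $q+\bar q>0$, and add a pair force $\Phi'$ which satisfies Assumption \ref{as:standing} and is not affine. Then (W) fails, whatever the coefficients. Indeed, $\rho(x,\delta_0)$ is the sum of $(q_T+\bar q_T)x\Phi'(x)$ and a polynomial of degree at most two. It can be constant only if $q_T+\bar q_T=0$. In that case $g=0$, and $\rho=f$ is not constant.

\section{\textbf{Conclusion}}\label{se:conclusion}
We extended the necessary and sufficient condition of \cite{CGT} in two directions. For drifts satisfying Assumption \ref{as:nonlinear}, the absence of a price of anarchy for all horizons and initial conditions is equivalent to an identity on the terminal cost together with the stationary master equation (Theorem \ref{th:main}). For linear drifts with convex quadratic costs, it is equivalent to finitely many matrix identities (Theorem \ref{th:LQ}).

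Some cases remain without a characterization in terms of the data. They include linear drifts with $N\ne0$ and costs which are not quadratic, and forces which are nonlinear in some directions only. We have not treated common noise or singular control matrices.

\appendix
\section{\textbf{A Liouville Theorem for the Operator $\cK$}}\label{app}

We prove Proposition \ref{pr:liouville}. The constraint $\cK_\xi w_\xi=0$ makes $V$ constant along certain flows. These flows can have many local invariants, such as the cross ratios of the Kuramoto model \cite{MMS}, so a local controllability argument would not suffice. We use instead the continuity of $V$ at the configurations on which the flows collapse.

We say that $\xi$ has full support if its law does. Such variables are dense in $\HH_0$. Indeed, since $\cF_0$ is atomless, we may redefine $\xi$ on countably many disjoint events of very small positive probability so that it takes every rational value.

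\begin{lemma}\label{le:flow}
Let $V$ be as in Proposition \ref{pr:liouville}. Let $v(\tau,x,\mu)$ be bounded, continuous, and Lipschitz in $(x,\mu)$ uniformly in $\tau$. Suppose that $\langle w_\xi,v(\tau,\xi,\cL(\xi))\rangle=0$ for all $\tau$ and all $\xi$ with full support. Then $V$ is constant along every solution in $\HH_0$ of $\dot\xi_\tau=v(\tau,\xi_\tau,\cL(\xi_\tau))$.
\end{lemma}

\begin{proof}
If $\xi_0$ has full support, so does $\xi_\tau$, which is the image of $\xi_0$ by a homeomorphism of $\RR^d$. The function $\tau\mapsto V(\xi_\tau)$ is locally Lipschitz. Where it is differentiable, (\ref{eq:lip}) and the definition of a supergradient give $\pm\frac d{d\tau}V(\xi_\tau)\le\langle w_{\xi_\tau},\pm\dot\xi_\tau\rangle=0$. It is therefore constant. The general case follows by density and continuous dependence on $\xi_0$.
\end{proof}

We also use the following form of Wiener's theorem \cite[Theorem 9.3]{Rudin}. If $\psi\in L^\infty(\RR^d)$, $\varphi\in L^1(\RR^d)$ and $\psi*\varphi=0$, then $\hat\varphi$ vanishes on the support of the distribution $\hat\psi$.

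\begin{proof}[Proof of Proposition \ref{pr:liouville}]
\textbf{Case 1:} $\nabla\Phi$ is nonlinear in every direction. By (\ref{eq:kappa}), whenever $\xi$ has full support:
\begin{equation}\label{eq:constraint}
y\longmapsto\EE\big[D^2\Phi(y-\xi)\Lambda w_\xi\big]+Db_0(y)^\top\Theta\bar w_\xi\quad\text{is constant on }\RR^d.
\end{equation}
This is the only property of $\cK$ that we use, and the evenness of $\Phi$ plays no further role.

\smallskip
\emph{Step 1: The support $\Sigma$ of $\widehat{\Delta\Phi}$ spans $\RR^d$.} Suppose that $\Sigma\subset p^\perp$ with $p\ne0$, and let $h=\partial_i\partial_j\Phi$. Since $|k|^2\hat h=k_ik_j\widehat{\Delta\Phi}$, the support of $\hat h$ lies in $p^\perp$. Let $\chi$ be a Schwartz function on $\RR$ with $\hat\chi=1$ near zero. For every $\epsilon>0$, the multiplier $\hat\chi(k\cdot p/\epsilon)$ equals one near that support. Hence $h(x)=\int h(x-\tau p/\epsilon)\chi(\tau)d\tau$, and:
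\begin{equation*}
|h(x+tp)-h(x)|\le\|h\|_\infty\|\chi(\cdot+\epsilon t)-\chi\|_{L^1}\xrightarrow[\epsilon\to0]{}0.
\end{equation*}
So $D^2\Phi$ is constant in the direction $p$, and $p\cdot\nabla\Phi$ is affine, a contradiction. We fix a basis $k_1,\dots,k_d$ of $\RR^d$ contained in $\Sigma$.

\smallskip
\emph{Step 2: Flows which preserve $V$.} Let $\mathcal M$ be the vector space of pairs $(\omega,m)$, with $\omega$ a finite $\RR^d$-valued measure and $m\in\RR^d$, such that $D^2\Phi*\omega+Db_0^\top\Theta m$ is constant. Suppose $(\omega,0)\in\mathcal M$. Convolving with a Gaussian density $\gamma$ and taking the divergence gives $\Delta\Phi*\operatorname{div}(\gamma*\omega)=0$. By Wiener's theorem, and since $\omega$ is real, $\int e^{ik_j\cdot x}k_j\cdot\omega(dx)=0$ for each $j$.

On $\mathcal M$, these integrals are therefore linear functions of $m$ alone. We write them as $a_j\cdot m$, with fixed vectors $a_j\in\mathbb C^d$. Apply this to $\omega(\cdot)=\EE[\mathbf 1_{\{\xi\in\cdot\}}\Lambda w_\xi]$ and $m=\bar w_\xi$, as (\ref{eq:constraint}) permits. For $\xi$ with full support we get:
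\begin{equation*}
\EE\big[w_\xi\cdot\zeta_j(\xi)\big]=0,\qquad\zeta_j(\xi):=k_je^{ik_j\cdot\xi}+\Theta^\top k_j\,\EE\big[e^{ik_j\cdot\xi}\big]-a_j.
\end{equation*}
By Lemma \ref{le:flow}, for any bounded continuous complex functions $z_j$, the function $V$ is constant along all solutions of:
\begin{equation}\label{eq:flow}
\dot\xi_\tau=\sum_{j=1}^d\re\big(z_j(\tau)\zeta_j(\xi_\tau)\big).
\end{equation}

\smallskip
\emph{Step 3: Translations of lattice configurations.} Let $\Gamma=\{x:k_j\cdot x\in2\pi\mathbb Z\text{ for all }j\}$, and let $u\in\HH_0$ take its values in $\Gamma$. For $h\in\RR^d$, the vector
\begin{equation*}
\re\zeta_j(u+h)=\cos(k_j\cdot h)L^\top k_j-\re a_j
\end{equation*}
is deterministic. By Step 2, the locally Lipschitz function $h\mapsto V(u+h)$ is constant along the flows of these $d$ vector fields on $\RR^d$. Their determinant is a polynomial in the variables $\cos(k_j\cdot h)$. The coefficient of the product of these variables is $\det(L^\top k_1,\dots,L^\top k_d)\ne0$, so the determinant is nonzero for almost every $h$. The gradient of $h\mapsto V(u+h)$ thus vanishes almost everywhere, and:
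\begin{equation}\label{eq:lattice}
V(u+h)=V(u),\qquad h\in\RR^d.
\end{equation}

\smallskip
\emph{Step 4: Collapse onto the lattice.} Let $\pi_\tau$ be the flow of $\dot x=-\sum_jk_j\sin(k_j\cdot x)$. It is the ascending gradient flow of $\sum_j\cos(k_j\cdot x)$. On the torus $\RR^d/\Gamma$, this function has finitely many critical points, all nondegenerate, and its only local maximum is $0$. The stable manifolds of the other critical points are Lebesgue null. Hence the set $\mathcal O$ of points $x$ for which $\pi_\tau(x)$ converges to some $\pi(x)\in\Gamma$ is open and has full measure. On $\mathcal O$, the map $\pi$ is locally constant and the convergence is exponential.

Let $u\in\HH_0$ take finitely many values, all in $\mathcal O$, and let $h\in\RR^d$. Put $u_\tau=\pi_\tau(u)$, and let $h_\tau\in\RR^d$ solve:
\begin{equation*}
\dot h_\tau=\sum_{j=1}^d\re\Big(i\,\Theta^\top k_j\,\EE\big[e^{ik_j\cdot u_\tau}\big]-ie^{-ik_j\cdot h_\tau}a_j\Big),\qquad h_0=h.
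\end{equation*}
Then $|h_\tau|\le|h|+C\tau$, and $u_\tau+h_\tau$ solves (\ref{eq:flow}) with $z_j(\tau)=ie^{-ik_j\cdot h_\tau}$. By Step 2, (\ref{eq:lattice}) and (\ref{eq:lip}), there are $C,c>0$ such that:
\begin{equation*}
|V(u+h)-V(\pi(u))|=|V(u_\tau+h_\tau)-V(\pi(u)+h_\tau)|\le C(1+\tau)e^{-c\tau}.
\end{equation*}
Letting $\tau\to\infty$, we obtain $V(u+h)=V(\pi(u))$.

\smallskip
\emph{Step 5: Conclusion.} Fix a partition $\Omega_1,\dots,\Omega_n$ of the sample space in $\cF_0$, and set $V^{(n)}(x_1,\dots,x_n)=V(\sum_lx_l\mathbf 1_{\Omega_l})$. Given $(x_l)$, choose $h$ such that every $x_l-h$ lies in $\mathcal O$. For $(x'_l)$ close to $(x_l)$, Step 4 gives:
\begin{equation*}
V^{(n)}(x'_1,\dots,x'_n)=V^{(n)}\big(\pi(x'_1-h),\dots,\pi(x'_n-h)\big)=V^{(n)}\big(\pi(x_1-h),\dots,\pi(x_n-h)\big).
\end{equation*}
So $V^{(n)}$ is locally constant on $\RR^{nd}$, hence equal to $V(0)$. Simple random variables are dense, and $V$ is constant.

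\medskip
\textbf{Case 2:} $\Phi=0$, $\Theta$ is invertible, and $b_0=\nabla\Psi$ is nonlinear in every direction. Let $\xi$ have full support. By (\ref{eq:kappa}), $D^2\Psi(y)\Theta\bar w_\xi$ does not depend on $y$. Thus $(\Theta\bar w_\xi)\cdot\nabla\Psi$ is affine, which forces $\bar w_\xi=0$. Returning to (\ref{eq:kappa}), we find $\EE[D^2\Psi(\xi)w_\xi]=0$.

By Lemma \ref{le:flow}, $V$ is invariant under translations and under the flow of $x\mapsto D^2\Psi(x)e$, for every $e\in\RR^d$. Conjugating by a translation, it is invariant under the flow of $x\mapsto D^2\Psi(x-y)e$ for every $y$. The supergradient inequality along this flow, for $e$ and for $-e$, gives $\EE[D^2\Psi(\xi-y)w_\xi]=0$ for all $y$. This is (\ref{eq:constraint}) with $\Psi(-\,\cdot)$ in place of $\Phi$ and $I$ in place of $L$. Steps 1 to 5 then show that $V$ is constant.
\end{proof}

\end{document}
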